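# Approximating Alarm Clusters in Fixed-Parameter Time: W[1]-Hardness Below Ratio Two and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Julisch proved that it is NP-complete to find a cluster of at least $k$ intrusion detection alarms with minimum dissipation. This paper determines how well the problem can be approximated in time $f(k)\cdot\mathrm{poly}$. We show that every ratio below 2 is W[1]-hard, even for two-valued attributes. The search form of the Parameterized Inapproximability Hypothesis excludes every constant ratio. If that hypothesis fails, every ratio above 2 is attained by a randomized algorithm. For randomized algorithms, the approximation threshold is therefore 1, 2, or infinite, and the same holds for Minimum $k$-Union. We also give a randomized $(1+\varepsilon)$-approximation in time $(1+1/\varepsilon)^n\cdot\mathrm{poly}$, where $n$ is the number of attributes. Both hardness results persist when an extra factor $2^{o(n)}$ is allowed in the running time.

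## 1. Introduction

Intrusion detection systems raise far more alarms than an operator can read, and most of these alarms stem from a few root causes. To expose the causes, Julisch [11] proposed to look for at least $k$ alarms that lie close to a common generalization. Their average distance to this generalization is called the *dissipation*. Julisch showed that minimizing it is NP-complete, and he gave a heuristic without a performance guarantee.

NP-completeness leaves open whether nearly optimal clusters are easy to find when $k$ is small or when there are few attributes. Julisch's reduction from $\kappa$-CLIQUE does keep $k$ small. However, it only separates dissipation $\kappa-2$ from $\kappa-1$, so it is compatible with an approximation scheme.

Our key observation is that a single missing edge can be made to nearly double the dissipation. We represent alarms by affine subspaces over a large finite field. A set of points that contains very many lines must contain an almost complete flat of large dimension. If the graph has a clique, one such flat holds $k$ alarms. Otherwise a second flat is needed, and it must be paid for almost in full.

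We prove four results. First, every ratio below 2 is W[1]-hard for the parameter $k$. Second, the Parameterized Inapproximability Hypothesis (PIH), in the search form of Section 2.1, excludes every constant ratio. Third, ratio $1+\varepsilon$ is attainable in randomized time $(1+1/\varepsilon)^n\cdot\mathrm{poly}$, whereas both hardness results extend to time $f(k)2^{o(n)}\cdot\mathrm{poly}$. Finally, if this form of PIH fails, ratio $2+\varepsilon$ is attainable in randomized time $f(k)\cdot\mathrm{poly}$. Thus the assumption of the second result is necessary. Moreover, the constant 2 in the first result cannot be raised without deriving PIH from the hardness of CLIQUE.

### 1.1. Related Work

With two-valued attributes, alarm clustering is closely related to Minimum $k$-Union, which asks for $k$ out of $m$ sets whose union is smallest. Chlamtáč, Dinitz and Makarychev [7] approximate this problem within $m^{1/4+\varepsilon}$. Charalampopoulos et al. [5] study an equivalent problem about masking strings.

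Lower bounds have mostly come through Densest $k$-Subgraph. Khot [13] excluded a polynomial-time approximation scheme for that problem unless NP has randomized subexponential algorithms. Rashkovits [22] discusses recent work on NP-hardness for some constant ratio. In these reductions the solution size grows with the input, so they do not restrict fixed-parameter algorithms.

Manurangsi [17] obtained almost polynomial hardness from the Exponential Time Hypothesis (ETH), and Chalermsook et al. [4] obtained fixed-parameter inapproximability from Gap-ETH. Disproofs of ETH, and hence of Gap-ETH, were announced in 2026; see [19]. The closest remaining result is that of Manurangsi, Rubinstein and Schramm [18], who exclude ratios that grow polynomially with the parameter. They assume that planted cliques require time $N^{\Omega(\log N)}$ on average. To our knowledge, no constant ratio for Minimum $k$-Union had been excluded in fixed-parameter time under FPT $\ne$ W[1] or under PIH.

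PIH was formulated by Lokshtanov et al. [16] and derived from ETH by Guruswami et al. [10]. We know of no derivation from FPT $\ne$ W[1]. Karthik, Lee and Manurangsi [12] reduced the approximation of maximum coverage to that of constraint satisfaction. Our Lemma 2 adapts their universe reduction.

Several other ideas are borrowed. Gap creation from CLIQUE by algebraic gadgets and by vector-valued Hadamard codes is due to Lin [14, 15]. Lemma 3 is in the spirit of subspace evasive sets [8] and Bukh's algebraic constructions [3]. Growing a flat one dimension at a time, as in Lemma 4, is familiar from work on locally correctable codes [2]. The passage from W[1]-hardness to $2^{o(n)}$ lower bounds follows Chen et al. [6]. Section 3.1 carries the approximate brute force of Esmer et al. [9] from subsets over to taxonomies.

### 1.2. Paper Overview

Section 2 defines the problem and states the hardness results. Section 3 gives the two algorithms. Section 4 combines these results, and Section 5 concludes. The hardness proofs are in Appendices A and B.

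## 2. A Framework for Approximate Clustering

This section fixes the computational model, recalls Julisch's problem, and relates it to families of sets.

### 2.1. Introduction and Background

We write $\mathrm{poly}$ for a polynomial in the input size. An algorithm is *fixed-parameter* (FPT) if it runs in time $f(\text{parameter})\cdot\mathrm{poly}$. Throughout, $f$ and $g$ denote computable functions that may change between occurrences. The term $o(n)$ stands for $n/\iota(n)$ with $\iota$ computable, nondecreasing and unbounded. Randomized algorithms succeed with probability at least $2/3$ unless stated otherwise. Logarithms are binary.

CLIQUE asks whether a graph on $N$ vertices has a clique of size $\kappa$, with parameter $\kappa$. It has a deterministic FPT algorithm if and only if FPT $=$ W[1].

A *2-CSP* has $\kappa$ variables, each with a domain of at most $N$ values. Some pairs of variables carry a constraint, given as a list of allowed pairs of values. The parameter is again $\kappa$.

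**Hypothesis (PIH, search form).** *There is a $\gamma>0$ such that no randomized FPT algorithm finds, for every satisfiable 2-CSP, an assignment that satisfies a $1-\gamma$ fraction of the constraints.*

From now on, PIH refers to this statement. The usual decision form, taken against randomized algorithms, implies it.

### 2.2. Notation

Each attribute $A_i$, $i=1,\dots,n$, has a *taxonomy*, which is a rooted tree given in the input. An *alarm* $a$ has one node $a[A_i]$ in each taxonomy. We write $a\trianglelefteq c$, and say that $c$ *generalizes* $a$, if every $c[A_i]$ is an ancestor of $a[A_i]$ or equal to it. In that case, the distance $\delta(a,c)$ is the total length of the $n$ connecting paths.

For a nonempty set $C$ of alarms, $\mathrm{cover}(C)$ is the tuple of lowest common ancestors. The *dissipation* of $C$ is

$$\Delta(C)=\frac1{|C|}\sum_{a\in C}\delta(a,\mathrm{cover}(C)).$$

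Replacing the cover by another common generalization can only increase this average.

An instance is *binary* if every taxonomy is $1\to0$, as in Julisch's reduction. The cover is then the coordinatewise OR. The dissipation is the number of ones in the cover minus the average number of ones in an alarm.

### 2.3. Alarm Clusters and Their Approximability

**Definition 1 (Alarm Clustering Problem [11]).** Given the taxonomies, a log $\mathcal L$ of $m$ distinct alarms, and an integer $k=\mathit{min\_size}$ with $1\le k\le m$, find $C\subseteq\mathcal L$ with $|C|\ge k$ that minimizes $\Delta(C)$.

Let OPT denote the minimum. An algorithm has *ratio* $\rho$ if it returns a set $C$ with $|C|\ge k$ and $\Delta(C)\le\rho\,\mathrm{OPT}$. Some optimal cluster has exactly $k$ alarms, since one can keep the $k$ alarms nearest to the cover.

**Theorem 1.** *Let $1\le\rho<2$. Given a binary instance and a number $b$, it is W[1]-hard for the parameter $k$ to distinguish $\mathrm{OPT}\le b$ from $\mathrm{OPT}>\rho b$. Moreover, an algorithm with ratio $\rho$ and running time $f(k)2^{o(n)}\cdot\mathrm{poly}$ on binary instances yields an FPT algorithm for CLIQUE, which is deterministic if the given algorithm is.*

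*Proof:* We reduce from CLIQUE by means of affine subspaces. The argument is given in Appendix A. □

**Theorem 2.** *Assume PIH. Then no randomized algorithm has a constant ratio and running time $f(k)2^{o(n)}\cdot\mathrm{poly}$, even on binary instances.*

*Proof:* We force every cheap cluster to involve many different constraints of a 2-CSP. The argument is given in Appendix B. □

### 2.4. From Sets to Alarms

Both reductions first produce an indexed family of sets $W_1,\dots,W_m$, in which repetitions are allowed. For a set $C$ of indices, let $U(C)=|\bigcup_{j\in C}W_j|$.

**Lemma 1.** *Let the sets have size at most $s$ and lie in a universe of size $u$. Let $k\ge1$ and $t\ge s$ be integers. In deterministic time $g(k,t)\cdot\mathrm{poly}$ one can construct an integer $Q\ge1$ and $m$ distinct binary alarms, one per index, with $n\le g(k,t)\log(m+u)$ attributes, such that*

$$\Delta(C)\ge Q\,(\min\{U(C),t\}-s-2)\qquad\text{for all }C\neq\emptyset,$$

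$$\Delta(C)\le Q\,(U(C)+1)\qquad\text{if }|C|=k.$$

*Proof:* Replace every element by $k$ copies, and add one private element to each set. The sets now have size at most $ks+1$, and the union over $C$ has size $kU(C)+|C|$.

Give every element a word of length $H$ such that any two words agree in at most $H/(kt+2)^2$ places. Codes on the Gilbert–Varshamov bound achieve this with an alphabet of size $g(k,t)$ and $H\le g(k,t)\log(m+u)$. They can be built deterministically in time polynomial in their length and number of codewords [20].

Introduce one attribute for every pair (place, letter). The alarm of a set has a one in that attribute if the word of one of its elements has that letter in that place. The private elements make the alarms distinct.

Any $x$ elements produce at most $Hx$ ones. If $x\le kt$, they produce at least $H(x-1)$ ones, by inclusion–exclusion. So the cover of $C$ has at least $H(k\min\{U(C),t\}-1)$ and at most $H(kU(C)+|C|)$ ones. Each alarm has at most $H(ks+1)$ ones. Both inequalities follow with $Q=kH$. □

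In our applications, $k$ and $t$ are bounded in terms of $\kappa$, and $m+u\le g(\kappa)N^{O(1)}$. Hence $n\le g(\kappa)\log N$. If $\iota(n)\ge g(\kappa)$, then $2^{n/\iota(n)}\le N$. Otherwise $n$ is bounded by a computable function of $\kappa$. In both cases, time $f(k)2^{o(n)}\cdot\mathrm{poly}$ is FPT in $\kappa$.

## 3. Algorithms for Alarm Clustering

The algorithms of this section work for arbitrary taxonomies. Fix a rational $\varepsilon\in(0,1]$ and an optimal cluster $C^*$ of size $k$. Let $c^*$ be its cover, let $a^*\in C^*$ be an alarm nearest to $c^*$, and put $B=\delta(a^*,c^*)$. Then $B\le\mathrm{OPT}$.

There are polynomially many candidates for $(a^*,B)$. Both algorithms try all of them and return the best cluster found, so the analysis may assume that $a^*$ and $B$ are known.

### 3.1. Few Attributes

Like Julisch's heuristic, the first algorithm constructs a generalized alarm directly. It chooses at random how far each attribute is generalized (Figure 1).

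```
1: R := floor((1 + ε) B);
2: draw y uniformly from the vectors of n nonnegative
   integers whose sum is at most R;
3: c := a*, with each attribute A_i generalized y_i times,
   stopping at the root;
4: if c generalizes at least k alarms of the log,
   output the k of them nearest to c;
```

*Figure 1. One trial of the clustering algorithm.*

**Theorem 3.** *There is a randomized algorithm with ratio $1+\varepsilon$ and running time $(1+1/\varepsilon)^n\cdot\mathrm{poly}$.*

*Proof:* Let $x_i$ be the distance from $a^*[A_i]$ to $c^*[A_i]$, so that $\sum_i x_i=B$. Since $R+i>(1+\varepsilon)B$ for $i\ge1$, the probability that $y\ge x$ in every coordinate is

$$\binom{R-B+n}{n}\Big/\binom{R+n}{n}=\prod_{i=1}^n\Big(1-\frac B{R+i}\Big)\ge\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^n.$$

In that event, $c^*\trianglelefteq c$ and $\delta(c^*,c)\le R-B\le\varepsilon\,\mathrm{OPT}$. The alarms of $C^*$ then have average distance at most $(1+\varepsilon)\mathrm{OPT}$ from $c$, and so do the alarms selected in line 4. Hence $O((1+1/\varepsilon)^n)$ trials suffice. □

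### 3.2. Small Clusters

**Theorem 4.** *If PIH fails, there is a randomized algorithm with ratio $2(1+\varepsilon)$ and running time $f(k,\varepsilon)\cdot\mathrm{poly}$. If CLIQUE has a randomized FPT algorithm, the ratio improves to $1+\varepsilon$.*

If PIH fails, there is a randomized FPT *solver* that satisfies three quarters of the constraints of any satisfiable 2-CSP. If CLIQUE has a randomized FPT algorithm, there is an *exact* solver, because satisfying assignments are the $\kappa$-cliques in the graph of compatible variable–value pairs. We first use the solver to find half of a cluster.

**Lemma 2.** *Suppose a solver exists. We are given a set $W_0$, an integer $B$, and $r\le k$ lists of at most $m$ sets each. We are promised that one set can be chosen from each list so that their union with $W_0$ has size at most $B$. Then, in time $f(k,\varepsilon)\cdot\mathrm{poly}$ and with probability at least $1/2$, we can choose one set from each of at least $r/2$ lists so that their union with $W_0$ has size at most $(1+\varepsilon)B$. With an exact solver, we can choose from all $r$ lists.*

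*Proof:* The case $B=0$ is trivial. A *probe* is a random set that contains each element independently with probability $1/(2B)$. It misses a set of size at most $B$ with probability at least $\mu=(1-\frac1{2B})^B\ge\frac12$. It misses a set of size above $(1+\varepsilon)B$ with probability at most $\mu e^{-\varepsilon/2}\le\mu-\varepsilon/6$. Put

$$R'=\Big\lceil\frac{144k^2}{\varepsilon^2}\Big\rceil,\qquad R=2^{k+1}R',\qquad s=\Big\lceil\frac{\log m}{k}\Big\rceil+\Big\lceil\frac{144\ln(8R)}{\varepsilon^2}\Big\rceil,$$

and let $\theta=e^{-\varepsilon^2s/144}$. Then $R\theta\le1/8$.

Draw $R$ independent *panels* of $s$ independent probes each. The *sketch* of a set in a panel is the $s$-bit string that has a one for every probe hitting the set. The sketch of a union is the OR of the sketches. A string *passes* if it has at least $(\mu-\varepsilon/12)s$ zeros.

By Hoeffding's inequality, a set of size at most $B$ fails in a given panel with probability at most $\theta^2$. Likewise, a set of size above $(1+\varepsilon)B$ passes with probability at most $\theta^2$. Therefore the promised union passes in all panels with probability at least $7/8$.

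There are at most $(m+1)^k\le2^{k^2s}$ ways to choose at most one set per list. The probability that some such choice, together with $W_0$, has a union of size above $(1+\varepsilon)B$ and passes in at least $R'$ panels is at most

$$2^{k^2s}(R\theta^2)^{R'}\le2^{k^2s}\theta^{R'}/8\le1/8.$$

Assume that neither failure occurs.

We form a 2-CSP. It has a variable $Y_i$ that ranges over the $i$-th list. For each panel $p$, it has a variable $Z_p$ that ranges over those $r$-tuples of $s$-bit strings whose OR with the sketch of $W_0$ passes. These domains have size at most $2^{ks}\le g(k,\varepsilon)m$. For every pair $(i,p)$, a constraint requires the $i$-th string of $Z_p$ to be the sketch of $Y_i$ in panel $p$.

This instance is satisfiable. With probability at least $2/3$, the solver satisfies three quarters of its constraints. Then at least $R/2$ panels have at least $r/2$ satisfied constraints. Among these panels, at least $R'$ have the same set $I$ of satisfied indices. The union of $W_0$ and the sets $Y_i$, $i\in I$, passes in these panels, so its size is at most $(1+\varepsilon)B$. An exact solver gives $I=\{1,\dots,r\}$. The overall success probability is at least $\frac34\cdot\frac23=\frac12$. □

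*Proof of Theorem 4:* For an alarm $a$, let $W_a$ be the set of taxonomy edges on the paths from $a^*$ up to $\mathrm{cover}(\{a,a^*\})$. Let $\xi(a)$ be the total depth of the nodes of $a$ minus that of the nodes of $a^*$. Measuring distances to $\mathrm{cover}(C\cup\{a^*\})$ gives

$$\Delta(C)\le\Big|\bigcup_{a\in C}W_a\Big|+\frac1{|C|}\sum_{a\in C}\xi(a),\tag{1}$$

with equality if $a^*\in C$. On $C^*$ we have $\xi\ge0$. With $X=\sum_{a\in C^*}\xi(a)$, we get $\mathrm{OPT}=B+X/k$. We try all of the polynomially many values of $X$.

Color the log at random with $k$ colors, as in color-coding [1]. With probability at least $k^{-k}$, the cluster $C^*$ has one alarm $a_i^*$ of each color $i$. Let $b_i$ be $\xi(a_i^*)$ rounded up to a multiple of $\varepsilon X/k$, with $b_i=0$ if $X=0$. Then $\sum_i b_i\le(1+\varepsilon)X$. We try all of the at most $g(k,\varepsilon)$ possibilities for $(b_1,\dots,b_k)$. The $i$-th list consists of the alarms of color $i$ with $\xi\le b_i$.

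The algorithm maintains a set of *settled* alarms of distinct colors, which is initially empty. If $k$ alarms are settled, it outputs them. Otherwise it applies Lemma 2 to the lists of the unsettled colors, taking for $W_0$ the union of the sets of the settled alarms. This yields a set $F_1$ of alarms. The algorithm then explores the following branches:

- For each alarm of $F_1$, settle that alarm and recurse.
- Delete $F_1$ from the lists and apply Lemma 2 again to obtain $F_2$. Output the settled alarms together with $F_1\cup F_2$.

The search tree has depth at most $k$ and at most $k+1$ branches per node. On wrong branches the promise may fail, so the solver is stopped at its time bound and outputs with fewer than $k$ alarms are discarded.

Suppose that all settled alarms belong to $C^*$. If $F_1$ meets $C^*$, a branch of the first kind preserves this property. Otherwise the promise of Lemma 2 still holds after $F_1$ has been deleted. The output then has at least $k$ alarms, uses each color at most twice, and has a union of size at most $2(1+\varepsilon)B$. By (1), its dissipation is at most $2(1+\varepsilon)(B+X/k)$.

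This branch uses Lemma 2 at most $k+1$ times. A run therefore succeeds with probability at least $k^{-k}2^{-k-1}$, which we amplify by repetition. With an exact solver, the first call already returns one alarm of every color, and (1) gives ratio $1+\varepsilon$. □

## 4. The Approximation Threshold

### 4.1. Result

Let $\tau$ be the infimum of the constant ratios attainable by randomized algorithms in time $f(k)\cdot\mathrm{poly}$. Put $\tau=\infty$ if there is no such ratio.

**Corollary 1.** *Exactly one row of Table 1 applies, and it gives the value of $\tau$. The value is the same for binary instances and for Minimum $k$-Union.*

*Table 1. The three possible thresholds.*

| Randomized FPT algorithm for CLIQUE | PIH | $\tau$ |
|---|---|---|
| exists | false | $1$ |
| does not exist | false | $2$ |
| does not exist | true | $\infty$ |

*Proof:* An exact solver refutes PIH, so the rows are exhaustive. The values follow from Theorems 1, 2 and 4. For Minimum $k$-Union, the appendices prove the lower bounds before Lemma 1 is applied. The proof of Theorem 4 applies directly to the given sets, with $\xi=0$ and with $B$ the optimal union size. □

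### 4.2. Discussion

The corollary itself needs no assumption. It shows, for example, that an FPT algorithm with ratio 1000 on binary instances would yield a randomized one with ratio 2.01 for all taxonomies. Likewise, ratio 1.99 would yield a randomized approximation scheme.

The number of attributes behaves differently as a parameter, since Theorem 3 gives an approximation scheme unconditionally. By Theorem 1, its dependence on $n$ cannot be lowered to $2^{o(n)}$ for any fixed $\varepsilon<1$ unless CLIQUE has a randomized FPT algorithm.

## 5. Conclusion & Future Work

We have strengthened the hardness of finding an optimal alarm cluster to W[1]-hardness for every ratio below 2. We have also shown that, for randomized FPT algorithms, hardness for any constant ratio above 2 is equivalent to the search form of PIH. Two questions remain open:

- Is ratio exactly 2 attainable if PIH fails?
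- Does Theorem 1 hold when every alarm has only two ones, as in Julisch's reduction? Our alarms have many ones.

## A. W[1]-Hardness of Ratios Below Two

The reduction rests on two lemmas. The first represents vertices by subspaces of a small space. The second describes sets that contain many lines. Dimensions are taken over $\mathbb F_q$. A *$d$-flat* is a translate of a $d$-dimensional subspace, which is called its *direction*. A *line* is a 1-flat.

**Lemma 3.** *Let $q$ be prime, $D=\kappa+2$ and $d=\kappa D$. In deterministic time $g(\kappa,q)N^{O(1)}$ one can construct a field $\mathbb E\supseteq\mathbb F_q$ with $\max\{N,q^d\}\le|\mathbb E|\le g(\kappa,q)N$, and subspaces $Z_v\subseteq\mathbb E$ of dimension at most $D$ for $v\in\mathbb E$, such that every $d$-dimensional subspace contains $Z_v$ for at most $\kappa$ values of $v$.*

*Proof:* We let $Z_v$ be the span of $P_1(v),\dots,P_D(v)$, where the $P_j$ are polynomials over $\mathbb E$ of degree at most $\kappa$. Together they have $(\kappa+1)D=d+\kappa+2$ coefficients.

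Suppose that $v_0,\dots,v_\kappa$ are distinct and that all $Z_{v_i}$ lie in the span of $z_1,\dots,z_d\in\mathbb E$. Then the vector of values $P_j(v_i)$ equals $\Gamma z$ for some $(\kappa+1)D\times d$ matrix $\Gamma$ over $\mathbb F_q$. By Lagrange interpolation, the coefficients are rational functions over $\mathbb F_q$ of the $d+\kappa+1$ quantities $z_l$ and $v_i$. These functions depend only on $\Gamma$, and their denominators are products of differences $v_i-v_{i'}$.

There are more functions than variables, so the functions are algebraically dependent. Hence some nonzero polynomial $\Psi_\Gamma$ over $\mathbb F_q$ vanishes on them identically. It can be found by enumeration, in time that depends only on $\kappa$ and $q$.

Let $\Psi=\prod_\Gamma\Psi_\Gamma$. Every coefficient vector at which $\Psi$ is nonzero has the required property. Take for $\mathbb E$ the smallest extension of size at least $\max\{N,q^d,\deg\Psi+1\}$. A grid with $\deg\Psi+1$ values per coordinate contains such a vector, and we search it exhaustively. □

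**Lemma 4.** *For $d\ge1$ and rational $\varepsilon,\eta\in(0,1)$, there is a computable $q_0$ with the following property. Let $q\ge q_0$ be prime, and let $A$ be a subset of an $\mathbb F_q$-space of dimension at least $d$, with $|A|\le(2-\varepsilon)q^d$. Then there is a $d$-flat $S$ such that at most $\eta q^{2d-2}$ lines are contained in $A$ but not in $S$.*

*Proof:* Put $\alpha=\eta/64$, $\beta=(\alpha/16)^d$, $R=\lceil3/\beta\rceil$ and $q_0=12R^2/(\varepsilon\eta)$. Call a $d$-flat *rich* if it contains at least $\beta q^d$ points of $A$. Distinct $d$-flats share at most $q^{d-1}$ points. Thus $R$ rich flats would contain at least $R\beta q^d-R^2q^{d-1}\ge2q^d$ points of $A$. So there are fewer than $R$ rich flats.

*Step 1: At most $(\eta/2)q^{2d-2}$ lines of $A$ lie in no rich flat.* Suppose that their number $\Lambda$ is larger. Each of these lines has at least $q-R\ge3q/4$ points outside all rich flats. Consider the incidences between these lines and the points of $A$ outside all rich flats. Repeatedly delete a line with fewer than $q/2$ remaining points, or a point on fewer than $(\eta/16)q^{d-1}$ remaining lines. The number of incidences removed is at most

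$$\Lambda q/2+(\eta/8)q^{2d-1}<3\Lambda q/4,$$

so a nonempty set $P$ of points survives. Call two points of $P$ *neighbors* if a surviving line joins them. Every point of $P$ has at least $(\eta/16)q^{d-1}(q/2-1)\ge\alpha q^d$ neighbors.

We construct $j$-flats $S_j$ with $|S_j\cap P|\ge(\alpha q/16)^j$ for $j=0,\dots,d$. Let $S_0$ be a point of $P$. For $j<d$, every point of $S_j\cap P$ has at least $\alpha q^d-q^{d-1}\ge\alpha q^d/2$ neighbors outside $S_j$. Since $|P|\le2q^d$, some $x\in P\setminus S_j$ has at least $(\alpha/4)|S_j\cap P|$ neighbors in $S_j$.

The lines from $x$ to these neighbors are distinct because $x\notin S_j$. They meet only in $x$, and each contains at least $q/4$ other points of $P$. Hence the flat spanned by $S_j$ and $x$ can serve as $S_{j+1}$. In the end, $S_d$ is rich and meets $P$. This is a contradiction, since $P$ avoids all rich flats.

*Step 2: Flats with many missing points contain few lines of $A$.* Let $S$ be a $d$-flat with $|S\setminus A|\ge(\varepsilon/3)q^d$. Choose $x$ in $S$ and $y$ in the direction of $S$, uniformly and independently. The $q$ points $x+\lambda y$ are uniform in $S$ and pairwise independent. By Chebyshev's inequality, they all lie in $A$ with probability at most $3/(\varepsilon q)$.

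Each line arises from $q(q-1)$ pairs $(x,y)$, so $S$ contains at most $6q^{2d-3}/\varepsilon$ lines of $A$. All rich flats of this kind together contain at most $6Rq^{2d-3}/\varepsilon\le(\eta/2)q^{2d-2}$ lines of $A$.

*Step 3: At most one $d$-flat $S$ has $|S\setminus A|<(\varepsilon/3)q^d$.* Two such flats would give $|A|>(2-2\varepsilon/3-1/q)q^d\ge(2-\varepsilon)q^d$.

Take this flat as $S$, or any $d$-flat if there is none. Steps 1 and 2 account for all lines of $A$ that are not contained in $S$. □

*Proof of Theorem 1:* Fix a rational $\varepsilon>0$ with $(2-2\varepsilon)/(1+2\varepsilon)>\rho$. Let $(G,\kappa)$ be an instance of CLIQUE with $\kappa\ge3$, and put $M=\binom\kappa2$. Graphs with fewer than $M$ edges can be rejected at once. Let $D$ and $d$ be as in Lemma 3, and let $\eta=\varepsilon/(8M)$. The reduction has five steps.

1. Choose the least prime $q\ge\max\{q_0,6M/\varepsilon\}$, with $q_0$ from Lemma 4.
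2. Apply Lemma 3, and identify the vertices of $G$ with distinct elements of $\mathbb E$. For an edge $e=uv$, put $Z_e=Z_u+Z_v$.
3. For every edge $e$, create a block $I_e$ of $\lceil\varepsilon q^d/M\rceil$ new elements.
4. For every edge $e$ and all $x,y\in\mathbb E$ with $y\ne0$, create the set
$$W_{e,x,y}=(x+\mathbb F_q\,y+Z_e)\cup I_e.$$
5. Put $k=Mq^d(q^d-1)$, and apply Lemma 1 with $t=2q^d$.

There are at most $g(\kappa)N^4$ sets, and the construction takes deterministic FPT time. Each set has size at most $s=q^{2D+1}+\lceil\varepsilon q^d/M\rceil$. Since $d\ge3D$, $M\ge3$ and $q\ge6M/\varepsilon$, we have $s+2\le\varepsilon q^d$.

*Suppose that $G$ has a $\kappa$-clique.* The spaces $Z_v$ of its vertices lie in a $d$-dimensional subspace $S$. Take all triples $(e,x,y)$ with $e$ in the clique, $x\in S$ and $y\in S\setminus\{0\}$. These are $k$ triples, and their sets have a union of size at most $(1+\varepsilon)q^d+M$. By Lemma 1,

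$$\mathrm{OPT}\le Q(1+2\varepsilon)q^d.$$

*Suppose that $G$ has no $\kappa$-clique.* We claim that the sets of any $k$ triples have a union of size above $(2-\varepsilon)q^d$. Assume otherwise, and let $A$ be the part of the union that lies in $\mathbb E$. Because of the blocks $I_e$, at most $2M/\varepsilon$ edges occur in the chosen triples.

Let $S$ be the flat given by Lemma 4. Call a pair $(x,y)$ with $y\neq0$ *stray* if the line $x+\mathbb F_q\,y$ is contained in $A$ but not in $S$. There are at most $\eta q^{2d}$ stray pairs. We count the chosen triples separately for each edge $e$.

- Suppose that $Z_e$ lies in the direction of $S$. Then $e$ occurs in at most $q^{2d}+\eta q^{2d}$ chosen triples. By Lemma 3, the edges of this kind have at most $\kappa$ endpoints in total. As $G$ has no $\kappa$-clique, there are at most $M-1$ of them.
- Otherwise, fix $z\in Z_e$ outside the direction of $S$. For every chosen triple $(e,x,y)$, the lines $x+\mathbb F_q\,y$ and $x+z+\mathbb F_q\,y$ both lie in $A$, and they cannot both lie in $S$. So $(x,y)$ or $(x+z,y)$ is stray. Hence $e$ occurs in at most $2\eta q^{2d}$ chosen triples.

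Altogether, the number of chosen triples is at most

$$\Big(M-1+\frac{4M\eta}{\varepsilon}\Big)q^{2d}=\Big(M-\frac12\Big)q^{2d}<k,$$

where the last step uses $q^d>2M$. This contradiction proves the claim. Lemma 1 now gives

$$\mathrm{OPT}\ge Q(2-2\varepsilon)q^d.$$

The two bounds on OPT differ by a factor greater than $\rho$, which proves W[1]-hardness. The statement about time $f(k)2^{o(n)}\cdot\mathrm{poly}$ follows from the remark after Lemma 1. □

## B. Hardness of Every Constant Ratio Under PIH

A natural reduction creates one set for every allowed pair of every constraint. It fails because a cheap cluster may take all its sets from a few constraints. The next lemma prevents this. In its construction, sets of different constraints can overlap heavily, while those of a single constraint cannot.

**Lemma 5.** *Let $L\ge1$ be an integer. From a 2-CSP with $M$ constraints, one can construct in deterministic time $g(M,L)\cdot\mathrm{poly}$ integers $k,V\le g(M,L)$ and an indexed family of sets of size at most $4V$, with the following properties.*

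*(a) If the 2-CSP is satisfiable, some $k$ sets have a union of size at most $4V$.*

*(b) From any $k$ sets with a union of size at most $LV$, one can read off lists of values for the variables, of total length at most $LM$. Some choice of one value from each nonempty list satisfies at least $M/(64L^5)$ constraints.*

*Proof:* Let $E$ be the set of constraints, and let $\deg(i)$ be the number of constraints on variable $i$. The construction has four steps.

1. Choose a multiple $H$ of $M$ so large that $H\ge2LM\log k$, where $k=MH^{M-1}$. Put $V=H^M$ and $[H]=\{0,\dots,H-1\}$.
2. Identify the allowed pairs of each constraint $e$ with distinct polynomials $x\in\mathbb F_2[T]$ of degree below $b=\lceil2\log N\rceil$.
3. Create a block of $V/M$ elements for each such $(e,x)$. Create a block of $\deg(i)V/M$ elements for each variable $i$ and each value of $i$.
4. Create a set for every tuple $(e,x,p,z)$, where $p\in[H]^{E\setminus\{e\}}$ and $z\in\mathbb F_2[T]$ has degree below $b+H$. It contains the block of $(e,x)$, the blocks of the two variable–value pairs given by $x$, and the $H$ *points*
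$$(p^\lambda,\;z+T^\lambda x),\qquad\lambda\in[H].$$
Here $p^\lambda\in[H]^E$ extends $p$ by the entry $\lambda$ in coordinate $e$.

There are at most $g(M,L)N^4$ sets, and each has size at most $4V$.

For (a), let $x_e$ be the pair that a satisfying assignment gives to constraint $e$. For each of the $k$ pairs $(e,p)$, choose $x=x_e$ and $z=\sum_{e'\ne e}T^{p_{e'}}x_{e'}$. All points of the chosen sets have the form $(w,\sum_eT^{w_e}x_e)$ with $w\in[H]^E$, so there are $V$ of them. The two kinds of blocks contribute $V$ and $2V$ further elements.

For (b), the blocks show that at most $LM$ pairs $(e,x)$ occur among the chosen sets. We first bound the number of chosen sets that belong to one constraint.

Every finite nonempty set $\mathcal Z\subseteq\mathbb F_2[T]$ has a member $z$ such that $\deg(z-z')$ takes at most $\log|\mathcal Z|$ values as $z'$ ranges over $\mathcal Z\setminus\{z\}$. Indeed, split $\mathcal Z$ by the highest coefficient on which its members disagree, and recurse into the smaller part. Each split contributes one degree.

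Now consider any nonempty collection of chosen sets with the same $e$ and $p$. Apply this observation to their polynomials $z$, and take a set $(e,x,p,z)$ with the resulting $z$. Suppose that it shares its $\lambda$-th point with another set $(e,x',p,z')$ of the collection. Then

$$z-z'=T^\lambda(x'-x).$$

The two tuples are distinct, so neither side vanishes. Therefore

$$\lambda=\deg(z-z')-\deg(x'-x).$$

This leaves at most $LM\log k\le H/2$ values of $\lambda$. So the selected set has at least $H/2$ points that belong to no other set of the collection. Remove it and repeat.

For fixed $e$, sets with different $p$ share no points. Hence $j$ chosen sets of one constraint cover at least $jH/2$ points, which gives $j\le2LV/H=2Lk/M$. Consequently, at least $M/(2L)$ different constraints occur among the chosen sets.

Let $\Lambda_i$ be the list of values of variable $i$ that occur in the chosen sets. The variable blocks give $\sum_i\deg(i)|\Lambda_i|\le LM$. Thus the total length of the lists is at most $LM$. Moreover, at most $M/(4L)$ constraints involve a variable with $|\Lambda_i|>4L^2$. This leaves at least $M/(4L)$ constraints that have an allowed pair within two lists of length at most $4L^2$. Independent uniform choices from the lists satisfy each of them with probability at least $1/(16L^4)$, which proves (b). □

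*Proof of Theorem 2:* Suppose that an algorithm has constant ratio $\rho$ and running time $f(k)2^{o(n)}\cdot\mathrm{poly}$. Put $L=\lceil5\rho+6\rceil$, and let $\gamma\in(0,1)$ be arbitrary. Given a satisfiable 2-CSP $\Phi$, we show how to satisfy a $1-\gamma$ fraction of its constraints in FPT time.

Consider the following game. A referee picks a random constraint and one of its two variables at random. One player receives the constraint and answers with an allowed pair. The other receives the variable and answers with a value. They win if their answers agree. This is a projection game, meaning that for given questions the first answer determines the only winning second answer. If every assignment violates at least a $\gamma$ fraction of the constraints, the players win with probability at most $1-\gamma/2$.

Rao's theorem [21] states that if a projection game has value at most $1-\zeta$, then its $r$-fold parallel repetition has value at most $e^{-c\zeta^2r}$. Here $c>0$ is an absolute constant, independent of the domain sizes. Fix $r$ with $e^{-c\gamma^2r/4}<1/(64L^5)$.

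The $r$-fold repetition of our game is a satisfiable 2-CSP $\Phi'$, whose variables are the possible questions. Its number of constraints is bounded in terms of $\kappa$, and its domains have size at most $N^{2r}$. Since $r$ is a constant, this size is polynomial.

Apply Lemma 5 to $\Phi'$, apply Lemma 1 with $s=4V$ and $t=LV+1$, and run the algorithm. By (a), with probability at least $2/3$ it returns a cluster $C$ with $\Delta(C)\le\rho Q(4V+1)$. Lemma 1 then gives

$$\min\{U(C),t\}\le\rho(4V+1)+4V+2\le LV.$$

Hence $U(C)\le LV$, and (b) applies to any $k$ members of $C$.

Restrict the domains of $\Phi$ to the values that occur in some coordinate of a listed answer, together with the values of one allowed pair per constraint. By (b), the repeated game of the restricted instance has value at least $1/(64L^5)$. By the choice of $r$, the restricted instance has an assignment that violates less than a $\gamma$ fraction of the constraints.

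The restricted domains have sizes bounded in terms of $\kappa$, so exhaustive search finds this assignment. By the remark after Lemma 1, the whole procedure is FPT. As $\gamma$ was arbitrary, PIH fails. □
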